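# HOW FAR INTO THE TAIL CAN THE $M/M/\infty$ APPROXIMATION BE CHECKED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well departures from exponential service in the $M/G/\infty$ queue can be seen from tracked customers, from counts, and from idle and busy periods. At the exponential law we diagonalise the Fisher information of counts, at every load. We then let the service hazard change from 1 to $\theta\ne1$ at a large age $x$, and test this against $M/M/\infty$, with both hypotheses fully specified. For $\theta$ above an explicit critical value, $n$ busy cycles reveal the change up to ages asymptotic to $\log n$, $(\log n)/\kappa$ and $(\log n)/(2-r)$ respectively. Here $\kappa$ is the lowest eigenvalue of an explicit Jacobi matrix, $r$ is the decay rate of the busy period, and $1<\kappa<2-r<2$. We find the limiting power at the last two thresholds, and the different thresholds that hold for smaller $\theta$.

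*Key words and phrases*: Infinite-server queue, test of exponentiality, Fisher information, detection boundary, Jacobi matrix.

## 1. Introduction

Bingham and Pitts (1999) estimate the service-time law $G$ of an $M/G/\infty$ queue from *counts*, the queue-length process $Q=(Q_t)$, and from *indicators*, the idle and busy periods. Their purpose is to check the exponential approximation used by Bingham and Dunham (1997) for particles that can be counted but not followed. They observe, following Glynn and Whitt (1989), that *tracks*, which pair each departure with its arrival, are of no further help in estimating the mean. They also warn that the indirect route to $G$ may hide departures from exponentiality. We ask how much is hidden from *every* procedure, and treat two problems.

I. *Small departures.* What is the Fisher information of counts at the exponential law? We show that two shifts of the Laguerre basis turn it into a multiplication operator. It follows that, at load $\mu$, counts retain less than the fraction $(1-e^{-\mu})/\mu$ of the tracked information about any change of shape. The information per unit time about each such change is greatest at a finite load.

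II. *Remote departures.* If $G$ is exponential up to age $x$ and not afterwards, how large can $x$ be before this becomes invisible? For alternatives with exponentially decaying tails, under conditions (K1) and (K2) below, we find the threshold for each kind of data. The three thresholds are different multiples of the logarithm of the sample size. Thus the loss of identities costs a power of the sample size, and the further reduction to indicators costs another.

Estimators of $G$ from unmatched arrivals and departures are given by Brown (1970), Blanghaps *et al.* (2013) and Goldenshluger (2018), the last with exact mean squared errors. For indicators see also Hall and Park (2004), and for moving particles see Goldenshluger and Jacobovic (2021). Goldenshluger (2016) proves minimax lower bounds for a Gaussian approximation to $Q$, the exact problem appearing intractable. Closest to our question are Grübel and Wegener (2011), who study reconstruction of the matching and propose a test of exponentiality based on the order in which customers arrive and depart. We know of no earlier exact information bound for $G$ from continuous-time counts at a finite load, and of no earlier treatment of Problem II.

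The operator $R$ below is that of Ritov and Wellner (1988) and Efron and Johnstone (1990). Detection boundaries with a second-moment regime and a rare-event regime are familiar for sparse mixtures; see Ingster (1997), Donoho and Jin (2004) and, for the Hellinger approach that we follow, Cai and Wu (2014).

Section 2 contains preliminaries and Section 3 deals with Problem I. The results for Problem II are in Section 4 and their proofs in Section 5. Section 6 gives numerical values.

## 2. Theoretical preliminaries

The null service law is the unit exponential $G_0$, so the input rate $\lambda$ equals the load $\mu$. Put $q_m=e^{-\mu}\mu^m/m!$. We use the convention $0/0=0$.

The data are $n$ independent *cycles*, each an idle period followed by a busy period. A cycle has length $Z$ and its busy period has length $Y$. It contains $N$ customers, with arrival times $a_1<\dots<a_N$ and service times $S_1,\dots,S_N$.

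The symbols $P,E$ refer to $M/M/\infty$. We write $E_j$ when $Q_0=j$, $E_{\rm st}$ in equilibrium, and $E^*$ when $Q_0-1$ is Poisson$(\mu)$, as it is just after an arrival. Then $EZ=e^\mu/\mu$, and we have the usual cycle formulae
$$
E\int_0^ZF_t\,dt=EZ\cdot E_{\rm st}F_0,\qquad E\sum_{i\le N}F_{a_i}=e^\mu E^*F_0. \tag{2.1}
$$
Here $F_t\ge0$ is a functional of the path seen from time $t$, and in the second formula it depends only on the future.

For general $G$, Proposition 2.2 of Bingham and Pitts (1999) gives
$$
Ee^{-sY}=1+\frac s\mu-\frac1{\mu\Psi(s)},\qquad \Psi(s)=\int_0^\infty e^{-st}\exp\Big\{-\mu\int_0^t(1-G)\Big\}dt. \tag{2.2}
$$

**LEMMA 2.1.** *Fix $A,\theta>0$. The tails of $Y$ and $N$ decay exponentially, uniformly over all $G$ with $1-G(s)\le Ae^{-\theta s}$.*

PROOF. Both variables increase with the service times, so it suffices to take the tail $\min(1,Ae^{-\theta s})$. Then $s\Psi(s)$ is analytic and non-zero near $0$. By (2.2) the transform of $Y$ is analytic near $0$, so $Y$ has an exponential moment. Finally,
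$$P(N>m)\le P\{Y>m/(2\mu)\}+P\{\text{Poisson}(m/2)\ge m\}.\qquad\square$$

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2=L^2(G_0)$, and $L_0=1$, $L_1=1-s$, $L_2=1-2s+s^2/2,\dots$ for the Laguerre basis. Define
$$
Rh(t)=h(t)-\int_0^\infty h(t+y)e^{-y}dy .
$$
If $h(s)=O(e^{\eta s})$ with $\eta<1$ and $h$ is locally bounded, Fubini's theorem gives
$$
h(s)=\langle h,L_0\rangle+Rh(s)-\int_0^sRh(t)\,dt,\qquad \langle Rh,L_0\rangle=\langle h,L_1\rangle. \tag{2.3}
$$
The adjoint of $R$ is $b\mapsto b-\int_0^\cdot b$, which sends $L_k$ to $L_{k+1}$. So $R$ is the backward Laguerre shift, and $R^2$ maps $\{L_0,L_1\}^\perp$ isometrically onto $L^2$.

Under $M/M/\infty$, the tracked likelihood involves the service times only through $\sum S_i=\int Q_t\,dt$. Hence, given the path of $Q$, all admissible matchings are equally likely: each departure removes a uniformly chosen customer. If $S$ is the remaining service time of a given customer present at time $0$, it follows that
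$$
P(S>t\mid Q)=\pi(t):=\prod_{0<d\le t}\Big(1-\frac1{Q_{d-}}\Big),\qquad E[f(S)\mid Q]=\sum_{d>0}f(d)\frac{\pi(d-)}{Q_{d-}}, \tag{2.4}
$$
where $d$ runs over departure epochs. We write $\pi_i(t)=P(S_i>t\mid Q)$.

The moments of $\pi(t)$ are governed by the symmetric tridiagonal matrices $J_p$, $p\ge0$, with
$$
J_p(m,m)=\mu+m,\qquad J_p(m,m+1)=-\sqrt{\mu(m+1)}\,\Big(\frac m{m+1}\Big)^{p/2}\qquad(m\ge1).
$$
The off-diagonal part has relative bound $0$ with respect to the diagonal. So $J_p$ is self-adjoint on $\ell^2$, has compact resolvent, and has the finitely supported sequences as a core. By the Perron–Frobenius theorem its lowest eigenvalue $\kappa_p$ is simple, with a strictly positive unit eigenvector $\phi_p$. We put
$$
\kappa=\kappa_2,\qquad r=\kappa_0,\qquad v=(\sqrt{q_m})_{m\ge1},\qquad W(t)=\mu E^*\big[\pi(t)^2/Q_t\big],
$$
and write $(\cdot,\cdot)$ for the inner product of $\ell^2$.

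**PROPOSITION 2.2.**

(i) *For $p>0$, both $E_1\pi(t)^p$ and $E^*\pi(t)^p$ lie between positive constant multiples of $e^{-\kappa_pt}$.*

(ii) *$W(t)=(v,e^{-tJ_2}v)$. Thus $e^{\kappa t}W(t)$ decreases from $1-e^{-\mu}$ to $(v,\phi_2)^2>0$.*

(iii) *The busy period has a density $c$, and $e^{ry}c(y)$ decreases to $\phi_0(1)^2>0$. The number $r$ is the root in $(0,1)$ of*
$$
\frac1r=\sum_{m\ge1}\frac{\mu^m}{m!\,(m-r)}. \tag{2.5}
$$

(iv) *The function $p\mapsto\kappa_p$ is analytic, concave and strictly increasing, with $\kappa_1=1$. Also $\kappa_p<\bar\kappa_p:=r+p(1-r)$ for $p>1$, and*
$$
2-\frac1\mu\le\kappa\le2-\frac1{1+\mu}<2-r. \tag{2.6}
$$

PROOF. Weighting paths by $\pi(t)^p$ gives the sub-Markov generator
$$
\mathcal A_pf(m)=\mu f(m+1)+m(1-1/m)^pf(m-1)-(\mu+m)f(m),\qquad f(0)=0.
$$
With $w_m=m^pq_m$ we have $w^{1/2}\mathcal A_pw^{-1/2}=-J_p$. Apply the Feynman–Kac formula on $\{1,\dots,M\}$ and let $M\to\infty$. This gives, for $f\ge0$,
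$$
E_j[\pi(t)^pf(Q_t)]=\sum_me^{-tJ_p}(j,m)\,(w_m/w_j)^{1/2}f(m).
$$
Since $P^*(Q_0=j)=jq_j/\mu$, parts (i) and (ii) follow from the spectral theorem.

For $p=0$ the same formula describes $Q$ killed on reaching $0$, so $c(y)=e^{-yJ_0}(1,1)$. This proves the first assertion of (iii), and shows that $r>0$. The matching quantity $E_1\pi(t)$ equals $e^{-t}$, so $\kappa_1=1$. For $p<p'$,
$$\kappa_{p'}=(\phi_{p'},J_{p'}\phi_{p'})>(\phi_{p'},J_p\phi_{p'})\ge\kappa_p .$$
Hence $r<1<\kappa$. By (2.2), the pole $-r$ of $Ee^{-sY}$ is a zero of $\Psi(s)=e^{-\mu}\sum_{m\ge0}\mu^m/\{m!(s+m)\}$. This function is strictly decreasing on $(-1,0)$, and we obtain (2.5).

The difference $J_p-J_0$ is bounded and analytic in $p$, so the simple eigenvalue $\kappa_p$ is analytic (Kato (1966), Chapter VII). Concavity follows from (i) and Hölder's inequality.

Take $p=2$. Since $-\mathcal A_21=2-1/m$, the Rayleigh quotient of $w^{1/2}$ is $2-1/(1+\mu)$, which bounds $\kappa$ above. For $f(m)=1+1/m$,
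$$
-\frac{\mathcal A_2f(m)}{f(m)}=2-\frac2{m+1}+\frac\mu{(m+1)^2}\ge2-\frac1\mu,
$$
and pairing $w^{1/2}f$ with $\phi_2$ gives the lower bound. The first term of (2.5) shows that $1/r>\mu/(1-r)$, which completes (2.6).

Concavity gives $\kappa_p\le\bar\kappa_p$ for $p>1$. Equality at one such point would make $\kappa_p$ affine on an interval, hence everywhere, contrary to (2.6). $\square$

The spectral description of the busy period in (iii) is classical; see Guillemin and Simonian (1995).

## 3. Count data: the information at exponentiality

The pairs (arrival time, service time) form a Poisson process. For bounded $h$, perturb its intensity to $\mu(1+\epsilon h(s))e^{-s}\,da\,ds$. The directions $L_0$ and $L_1$ correspond to changes of input rate and of scale. We call their orthogonal complement the *changes of shape*. Information *per unit time* means information per cycle divided by $EZ$. For tracks it is
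$$
I_{\rm tr}(h)=\mu\langle h,h\rangle=\mu\langle h,L_0\rangle^2+\mu\langle h,L_1\rangle^2+\int_0^\infty(R^2h)^2\,\mu e^{-t}dt .
$$

**THEOREM 3.1.** *The law of the counts in a cycle is differentiable in quadratic mean at $\epsilon=0$. Its Fisher information per unit time is*
$$
I(h)=\mu\langle h,L_0\rangle^2+\mu\langle h,L_1\rangle^2+\int_0^\infty\big(R^2h(t)\big)^2\,W(t)\,dt. \tag{3.1}
$$

PROOF. Put $\bar h=\langle h,L_0\rangle$. The tracked likelihood ratio is $e^{-\epsilon\mu\bar hZ}\prod_{i\le N}(1+\epsilon h(S_i))$, which is differentiable in quadratic mean by Lemma 2.1. This property passes to any statistic, and the score is replaced by its conditional expectation (Bickel *et al.* (1993), Proposition A.5.5). The count score is therefore
$$
\bar h(N-\mu Z)+U,\qquad U=E\Big[\sum_{i\le N}(h(S_i)-\bar h)\,\Big|\,Q\Big].
$$
We compute its variance by two martingale isometries, which run in opposite directions of time. Let $b=Rh$ and $u=R^2h$. Let $D_t$ count departures, so that $M_t=D_t-\int_0^tQ_s\,ds$ is a martingale for the filtration of $Q$.

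*Forwards.* By (2.3) and (2.4),
$$
U=\int_0^Z\frac{X_t}{Q_{t-}}\,dM_t,\qquad X_t=\sum_{a_i<t}b(t-a_i)\,\pi_i\big((t-a_i)-\big).
$$
The process $X$ is predictable, and $|X_t|\le\|b\|_\infty Q_{t-}$. The martingale $M$ is orthogonal to the compensated arrival process. Hence, by (2.1),
$$
I(h)=\mu\bar h^2+E_{\rm st}[X_0^2/Q_0].
$$

*Backwards.* The variable $X_0$ is the conditional expectation, given the whole path, of the sum of $b(\text{age})$ over the customers present. The stationary Poisson process of service intervals is invariant under reflection of time, and reflection exchanges ages with remaining service times. So $(Q_0,X_0)$ has the law of $(Q_0,Q_0V)$, where $V=E[b(S)\mid Q]$ as in (2.4). Therefore
$$
E_{\rm st}[X_0^2/Q_0]=E_{\rm st}[Q_0V^2]=\mu E^*V^2 .
$$
Now apply (2.3) to $b$, and use (2.4) again:
$$
V=\langle h,L_1\rangle+\int_0^\infty u(t)\frac{\pi(t-)}{Q_{t-}}\,dM_t .
$$
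It follows that $E^*V^2=\langle h,L_1\rangle^2+\int_0^\infty u(t)^2E^*[\pi(t)^2/Q_t]\,dt$, which gives (3.1). $\square$

The score and the form $I$ extend by continuity to all $h\in L^2$. Write $T=nEZ$ for the expected duration of the experiment.

**COROLLARY 3.2.**

(i) *As $h\neq0$ ranges over changes of shape, $I(h)/I_{\rm tr}(h)$ ranges over exactly the open interval $\big(0,(1-e^{-\mu})/\mu\big)$. Counts lose no information in a direction $h\in L^2$ if and only if $h$ is affine.*

(ii) *At $G_0$, every regular estimator of $G(x)$ from counts, normalised by $\sqrt T$, has asymptotic variance at least*
$$
e^{-2x}\Big\{\frac{x^2}\mu+\int_0^x\frac{(1-x+t)^2}{W(t)}\,dt\Big\}.
$$

(iii) *Fix a change of shape $h\ne0$ and let $\mu$ vary. Then $I(h)\to0$ as $\mu\to0$. As $\mu\to\infty$, $I(h)$ tends to $\int_0^\infty(R^2h)^2e^{-2t}dt$ from above. Hence $I(h)$ is maximised at a finite positive load.*

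PROOF. (i) The ratio is an average of $e^tW(t)/\mu$, against an arbitrary probability density. Since $\kappa>1$, this function decreases strictly from $(1-e^{-\mu})/\mu<1$ to $0$.

(ii) For $\psi=1_{(x,\infty)}$ we have $\langle\psi,L_1\rangle=-xe^{-x}$ and $R^2\psi(t)=-(1-x+t)e^{t-x}1_{\{t\le x\}}$. The derivative of $1-G(x)$ in direction $h$ is
$$\langle\psi,L_1\rangle\langle h,L_1\rangle+\langle R^2\psi,R^2h\rangle .$$
By Cauchy–Schwarz, the supremum of its square divided by $I(h)$ is the stated expression. Now apply the convolution theorem (van der Vaart (1998), Theorem 25.20).

(iii) Direct summation gives $(v,J_2v)=2(1-e^{-\mu})-\mu e^{-\mu}$. Apply Jensen's inequality to the spectral measure of $v$, and then use $e^z\ge1+z$. Together with Proposition 2.2(ii), this yields
$$
e^{-2t}\{1+e^{-\mu}(\mu t-1)\}\le W(t)\le(1-e^{-\mu})e^{-\kappa t}.
$$
Both limits follow from (2.6) by dominated convergence. The excess of $I(h)$ over its limit is at least $e^{-\mu}\int_0^\infty(\mu t-1)(R^2h)^2e^{-2t}dt$, which is positive for large $\mu$. Finally, $W(t)$ is continuous in $\mu$ and bounded by $e^{-t}$, so $I(h)$ is continuous in $\mu$. $\square$

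*Remark 1.* The scores are easy to compute. Let $O_t$ start at $0$, grow at rate $Q_t$, and be multiplied by $1-1/Q_{t-}$ at each departure. This is the expected total age of those present, given $Q$. The score for $L_2$ is $N-2\int Q+\int O$. Taking totals over the $n$ cycles, form the scale-free statistic
$$\Gamma=N\textstyle\int O\big/\big(\int Q\big)^2 .$$
By the delta method, $\mu T(\Gamma-1)$ equals the total score up to $o_P(\sqrt T)$. Thus $\sqrt T(\Gamma-1)\to_dN\big(0,\mu^{-2}\int_0^\infty W\big)$ under the null hypothesis. This is the efficient count version of the coefficient-of-variation test.

## 4. Departures in the tail: results

Fix a law $K\ne G_0$ on $(0,\infty)$, with density $k$ and mean $m_K$. Let $G_x$ have density $e^{-s}$ for $s\le x$ and $e^{-x}k(s-x)$ for $s>x$. Thus $K$ is the law of the excess over $x$. We assume that, for some $A,\theta>0$,

(K1) $k(y)\le Ae^{-\theta y}$ for all $y>0$;

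(K2) if $\theta\le1-\kappa/2$, then also $1-K(y)\ge A^{-1}e^{-\theta y}$ for all $y>0$.

The basic example is $k(y)=\theta e^{-\theta y}$ with $\theta\neq1$, where the hazard jumps from $1$ to $\theta$ at age $x$.

For each kind of data, let $\Delta(n,x)$ be the total variation distance between the laws of $n$ cycles under $G_0$ and $G_x$, both with input rate $\mu$. This is the largest possible excess of power over size. Define $\gamma_{\rm tr}=1$ and
$$
\gamma_{\rm ct}=\begin{cases}\kappa,&\theta\ge1-\kappa/2,\\ \kappa_{p(\theta)},&\theta<1-\kappa/2,\end{cases}
\qquad
\gamma_{\rm ind}=\begin{cases}2-r,&\theta\ge r/2,\\ \dfrac{r(1-\theta)}{r-\theta},&\theta<r/2.\end{cases}
$$
Here $p(\theta)\in(1,2)$ is the root of $\kappa_p=p(1-\theta)$. It exists and is unique because $\kappa_p/p$ decreases strictly, by concavity and $\kappa_0>0$.

**THEOREM 4.1.** *Assume* (K1) *and* (K2). *Then*
$$1=\gamma_{\rm tr}<\gamma_{\rm ct}<\gamma_{\rm ind}<2 .$$
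*Let $x_n/\log n\to\xi\in(0,\infty)$, and let $\gamma$ be the exponent for tracks, counts or indicators, according to the data. Then*
$$
\Delta(n,x_n)\to1\quad\text{if }\xi<1/\gamma,\qquad \Delta(n,x_n)\to0\quad\text{if }\xi>1/\gamma .
$$

Above the critical values of $\theta$, the transition occurs in a window of bounded width, and we can describe it exactly. Put $g(y)=e^yk(y)-1$. Let $\nu_j$ be the law of the time that $M/M/\infty$ takes to empty from state $j$, and let $\nu=\sum_{j\ge0}q_j\nu_j$. Define the function $f=e^\mu\,(k-e^{-\cdot})*\nu*\nu$ on $(0,\infty)$, and set
$$
\sigma_{\rm ct}^2=\frac{e^\mu}\mu(v,\phi_2)^2\Big\{\frac{(m_K-1)^2}{2-\kappa}+\int_0^\infty(R^2g)^2e^{-\kappa y}dy\Big\},\qquad
\sigma_{\rm ind}^2=\frac1{\phi_0(1)^2}\int_0^\infty f^2e^{ry}dy .
$$

**THEOREM 4.2.** *Assume* (K1), *with $\theta>1-\kappa/2$ for counts or $\theta>r/2$ for indicators. Let $\gamma$ and $\sigma$ be the corresponding constants. Then $0<\sigma<\infty$. If $x_n\to\infty$ and $ne^{-\gamma x_n}\to\tau\in[0,\infty]$, then*
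$$
\Delta(n,x_n)\to2\Phi\big(\sigma\sqrt\tau/2\big)-1,
$$
*where $\Phi$ is the standard normal distribution function.*

In the regime of Theorem 4.2, the evidence accumulates from many cycles, each of which contributes little. Below the critical value, the proof shows that the threshold is attained by looking for rare cycles which almost certainly contain a long service.

*Scope.* Both hypotheses are simple. The negative conclusions therefore persist when the input rate, the scale, $x$ or $K$ is unknown. We do not treat adaptation of the optimal tests to these quantities, or null laws other than the exponential.

## 5. Departures in the tail: proofs

### 5.1 *Preliminaries*

If $\theta>1$ then (K1) also holds with $\theta=1$, and the exponents are unchanged. So we assume $\theta\le1$. We write $P^x,E^x$ for the model with service law $G_x$, and $\lesssim$ for inequality up to a constant independent of $x$, $y$ and $t$.

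Put $h(s)=g(s-x)1_{\{s>x\}}$, so that $dG_x/dG_0=1+h$. Then
$$
\langle h,L_0\rangle=0,\qquad E|h(S_1)|\le2e^{-x},\qquad |h(s)|\lesssim e^{(1-\theta)(s-x)}1_{\{s>x\}}. \tag{5.1}
$$
Also $1-G_x(s)\lesssim e^{-\theta s}$. By Lemma 2.1, every moment of $N$ is bounded uniformly in $x$.

Let $\mathcal D$ be the $\sigma$-field of the data from one cycle. The likelihood ratio of these data is
$$
\Lambda=E\Big[\prod_{i\le N}(1+h(S_i))\,\Big|\,\mathcal D\Big]=1+U+\Xi,\qquad U=E\Big[\sum_{i\le N}h(S_i)\,\Big|\,\mathcal D\Big],
$$
which defines $\Xi$. By Wald's identity, $EU=0$.

**LEMMA 5.1.** *For each kind of data and each $\epsilon>0$, $E|\Xi|\lesssim e^{-(2-\epsilon)x}$.*

PROOF. By conditional Jensen it suffices to consider tracks. With $\Lambda_j=\prod_{l\le j}(1+h(S_l))$ we have
$$\Xi=\sum_{i\le N}(\Lambda_{i-1}-1)h(S_i).$$
The variable $S_i$ is independent of $(\Lambda_{i-1},1_{\{N\ge i\}})$. Moreover $\Lambda_{i-1}=1$ unless $F_i=\{S_l>x\text{ for some }l<i\}$ occurs. Let $F$ be the event that some service time in the cycle exceeds $x$. Then
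$$
E|\Xi|\le2e^{-x}\sum_iE[\Lambda_{i-1}+1;\,N\ge i,\,F_i]\le2e^{-x}\big(E^x[N;F]+E[N;F]\big).
$$
Under both laws, Wald's identity shows that $F$ has probability $\lesssim e^{-x}$. Hölder's inequality completes the proof. $\square$

**LEMMA 5.2.** *Consider counts.*

(i) *If $p>1$ and $\kappa_p>p(1-\theta)$, then $E|U|^p\lesssim e^{-(\kappa_p-\epsilon)x}$ for each $\epsilon>0$.*

(ii) *If $\theta>1-\kappa/2$, then $e^{\kappa x}EU^2\to\sigma_{\rm ct}^2\in(0,\infty)$.*

PROOF. (i) We have $|U|\le\sum_{i\le N}\zeta_i$, where by (5.1)
$$
\zeta_i=E[\,|h(S_i)|\mid Q]\lesssim\sum_{j\ge0}e^{(1-\theta)j}\pi_i(x+j).
$$
Choose $p'>p$ with $\kappa_{p'}>p'(1-\theta)$. Minkowski's inequality, (2.1) and Proposition 2.2(i) give
$$
\Big(E\sum_{i\le N}\zeta_i^{p'}\Big)^{1/p'}\lesssim\sum_{j\ge0}e^{(1-\theta)j-\kappa_{p'}(x+j)/p'}\lesssim e^{-\kappa_{p'}x/p'} .
$$
Now $\sum\zeta_i\le N(\sum\zeta_i^{p'})^{1/p'}$, and $N$ has all moments. So Hölder's inequality gives $E(\sum\zeta_i)^p\lesssim e^{-(p/p')\kappa_{p'}x}$. Take $p'$ close to $p$.

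(ii) We first check that $EU^2=EZ\cdot I(h)$, with $I(h)$ given by (3.1), although $h$ need not lie in $L^2$. Fix $x$, and apply Theorem 3.1 to $h^{(M)}=h1_{(0,M]}$. As $M\to\infty$ the scores converge to $U$ in mean square, because $\sum\zeta_i$ is square-integrable by (i) and $\langle h^{(M)},L_0\rangle\to0$. Also $R^2h^{(M)}\to R^2h$ pointwise, dominated by a multiple of $e^{(1-\theta)t}$. This bound is square-integrable against $W$, since $2(1-\theta)<\kappa$. The identity follows.

Next, $Rh$ vanishes on $(0,x]$ and equals $Rg(\cdot-x)$ beyond $x$. Since $\langle g,L_1\rangle=1-m_K$, we obtain $\langle h,L_1\rangle=(1-m_K)e^{-x}$ and
$$
R^2h(x+y)=\begin{cases}(m_K-1)e^y,&-x<y\le0,\\ R^2g(y),&y>0.\end{cases}
$$
By Proposition 2.2(ii), $e^{\kappa x}W(x+y)$ is at most $e^{-\kappa y}$ and tends to $(v,\phi_2)^2e^{-\kappa y}$. As $\kappa<2$, dominated convergence gives the stated limit.

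If the limit were zero, then $m_K=1$ and $R^2g=0$. Two applications of (2.3) would give $Rg=0$ and then $g=0$, contrary to $K\neq G_0$. $\square$

**LEMMA 5.3.** *Consider indicators.*

(i) *If $p>1$ and $\bar\kappa_p>p(1-\theta)$, then $E|U|^p\lesssim e^{-\bar\kappa_px}$.*

(ii) *If $\theta>r/2$, then $e^{(2-r)x}EU^2\to\sigma_{\rm ind}^2\in(0,\infty)$.*

PROOF. The idle period is independent of the busy period that follows. So $U=\delta(Y)/c(Y)$, where $\delta(y)\,dy=E[\sum_ih(S_i);\,Y\in dy]$.

Add a customer with service interval $(0,s)$ to the stationary queue. The busy period containing this customer extends backwards from $0$, and forwards from $s$, until the original queue is empty. Given $(Q_0,Q_s)=(j,m)$, the two extensions are independent with laws $\nu_j$ and $\nu_m$, by the Markov property and reversibility.

Customers arrive at rate $\mu$, and busy periods begin at rate $\mu e^{-\mu}$. The Mecke formula (Last and Penrose (2017), Theorem 4.1) therefore gives
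$$
\delta(y)=e^\mu\sum_{j,m\ge0}\iint h(s)e^{-s}\,P_{\rm st}(Q_0=j,Q_s=m)\,\nu_j(dy_1)\,\nu_m(dy_2),\qquad s=y-y_1-y_2. \tag{5.2}
$$
In particular $\delta$ vanishes on $(0,x]$.

Fix $0<\eta<\min(\theta,r)$. The passage time from $j$ to $j-1$ is stochastically at most $Y$. Hence $\int e^{\eta y}\nu_j(dy)\le(Ee^{\eta Y})^j<\infty$. The probability in (5.2) is at most $\sqrt{q_jq_m}$, and $\sqrt{q_j}$ decays faster than any geometric sequence. Using (5.1), we conclude that
$$
|\delta(x+y)|\lesssim e^{-x-\eta y}\qquad(y>0). \tag{5.3}
$$
As $s\to\infty$, the probability in (5.2) tends to $q_jq_m$. The same domination then gives $e^x\delta(x+y)\to f(y)$.

By Proposition 2.2(iii) and (5.3),
$$
E|U|^p=\int|\delta|^pc^{1-p}\lesssim e^{-\bar\kappa_px}\int_0^\infty e^{\{(p-1)r-p\eta\}y}dy .
$$
The hypothesis of (i) says that $p\theta>(p-1)r$, so $\eta$ can be chosen to make the last integral finite. This proves (i).

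For $p=2$, dominated convergence gives the limit in (ii). It is positive because the Laplace transform of $\nu$ is positive on $(0,\infty)$ and $k\ne e^{-\cdot}$, so that $f\ne0$. $\square$

### 5.2 *Proof of Theorem 4.2*

Suppose first that $0<\tau<\infty$. By part (ii) of Lemmas 5.2 and 5.3, $nEU^2\to\sigma^2\tau$. By continuity, the hypothesis of part (i) holds for some $p>2$. Both $\kappa_p$ and $\bar\kappa_p$ increase strictly, so $nE|U|^p\to0$. Since $\gamma<2$, Lemma 5.1 gives $nE|\Xi|\to0$.

Index the cycles by $l$. Lyapunov's theorem gives $\sum_lU_l\to_dN(0,\sigma^2\tau)$. Also, in probability,
$$
\sum_lU_l^2\to\sigma^2\tau,\qquad\max_l|U_l|\to0,\qquad\sum_l|\Xi_l|\to0 .
$$
The log-likelihood ratio $\mathcal L_n=\sum_l\log(1+U_l+\Xi_l)$ therefore converges in law to $N(-\sigma^2\tau/2,\sigma^2\tau)$. Hence
$$\Delta(n,x_n)=E(1-e^{\mathcal L_n})^+\to2\Phi(\sigma\sqrt\tau/2)-1 .$$
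The cases $\tau=0$ and $\tau=\infty$ follow because $\Delta(n,x)$ increases with $n$. $\square$

### 5.3 *Proof of Theorem 4.1*

*Order of the exponents.* We have $\gamma_{\rm ct}=\kappa_p$, where $p>1$ is the largest point of $[1,2]$ with $\kappa_p\ge p(1-\theta)$. The exponent $\gamma_{\rm ind}$ is obtained from $\bar\kappa_p$ by the same rule. The strict inequalities now follow from Proposition 2.2(iv).

*Reduction.* Let $H^2=E(\sqrt\Lambda-1)^2$. Then
$$1-(1-H^2/2)^n\le\Delta(n,x)\le\sqrt n\,H .$$
So it suffices to prove that $H^2=e^{-(\gamma+o(1))x}$.

For tracks, $H^2\le P(F)+P^x(F)\lesssim e^{-x}$, with $F$ as in Lemma 5.1. Observing $S_1$ alone gives $H^2\ge e^{-x}\int(\sqrt{k(y)}-e^{-y/2})^2dy$. This settles the case of tracks.

Theorem 4.2 covers the other data when $\theta$ is above its critical value. It remains to treat counts with $\theta\le1-\kappa/2$ and indicators with $\theta\le r/2$. Since $r/2<1-\kappa/2$, the tail bound in (K2) holds in both cases.

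*Upper bounds.* Put $\omega(z)=\min(z^2,|z|)$. Then $(\sqrt\Lambda-1)^2\le\omega(U+\Xi)\le4\omega(U)+4\omega(\Xi)$. Hence
$$
H^2\le4E|U|^p+4E|\Xi|\qquad(1<p\le2).
$$
Let $p$ increase to the root of $\kappa_p=p(1-\theta)$ for counts, or of $\bar\kappa_p=p(1-\theta)$ for indicators. Lemmas 5.1–5.3 give $H^2\le e^{-(\gamma+o(1))x}$.

For the lower bounds we use the following fact. If $B\in\mathcal D$ and $P(B)\le P^x(B)/4$, then
$$
H^2\ge\big(\sqrt{P^x(B)}-\sqrt{P(B)}\big)^2\ge P^x(B)/4. \tag{5.4}
$$

*Lower bound for indicators.* Take $B=\{Y>t\}$, with $t=(1+\epsilon)(1-\theta)x/(r-\theta)>x$. Then $P(B)\lesssim e^{-rt}$, whereas
$$
P^x(B)\ge P^x(S_1>t)\ge A^{-1}e^{-(1-\theta)x-\theta t}.
$$
Thus $P^x(B)/P(B)\gtrsim e^{\epsilon(1-\theta)x}\to\infty$, and (5.4) applies. As $\epsilon\downarrow0$, the exponent $(1-\theta)+\theta t/x$ tends to $\gamma_{\rm ind}$.

*Lower bound for counts.* Let $p\in(1,2]$ solve $\kappa_p=p(1-\theta)$, and let $\beta$ be the derivative of $\kappa_p$ at this point. By Proposition 2.2(iv), $\beta>0$ and $p\beta\le\kappa_p-r$. Hence $\beta<1-\theta$. For small $\epsilon>0$, put
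$$
t=\frac{(1-\theta)x}{1-\theta-\beta-2p\epsilon}>x,\qquad B=\{\pi_1(t)\ge e^{-(\beta+\epsilon)t}\}.
$$
The first customer enters an empty system. So Markov's inequality and Proposition 2.2(i) give
$$
P(B)\lesssim e^{(p\beta-\kappa_p+p\epsilon)t}. \tag{5.5}
$$

For $a>0$, the same proposition gives
$$
E[\pi_1(t)^p;\,\pi_1(t)>e^{-(\beta-\epsilon)t}]\lesssim e^{\{a(\beta-\epsilon)-\kappa_{p+a}\}t},
$$
and, for $a<p$,
$$
E[\pi_1(t)^p;\,B^c]\lesssim e^{-\{a(\beta+\epsilon)+\kappa_{p-a}\}t}.
$$
Since $\kappa_{p\pm a}=\kappa_p\pm a\beta+o(a)$, both bounds are $o(e^{-\kappa_pt})$ once $a$ is small enough. Hence, for large $t$, the event
$$\{e^{-(\beta+\epsilon)t}\le\pi_1(t)\le e^{-(\beta-\epsilon)t}\}$$
contributes at least a constant multiple of $e^{-\kappa_pt}$ to $E\pi_1(t)^p$. On this event $\pi_1(t)^{1-p}\ge e^{(p-1)(\beta-\epsilon)t}$. Therefore
$$
P(B,\,S_1>t)=E[\pi_1(t);B]\gtrsim e^{\{(p-1)(\beta-\epsilon)-\kappa_p\}t}. \tag{5.6}
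$$

On $\{S_1>t\}$, the event $B$ is determined by the other customers who arrive within time $t$ of the first. Couple their service times under $G_0$ and $G_x$ so that they agree unless they exceed $x$. The coupling fails with probability at most $\mu te^{-x}$. Consequently
$$
\begin{aligned}
P^x(B)&\ge(1-G_x(t))\big\{e^tP(B,\,S_1>t)-\mu te^{-x}\big\}\\
&\ge A^{-1}e^{(1-\theta)(t-x)}P(B,\,S_1>t)-\mu te^{-2x}.
\end{aligned}
$$
Our choice of $t$ makes $(1-\theta)(t-x)=(\beta+2p\epsilon)t$. By (5.6), the first term is therefore at least a constant multiple of
$$
e^{\{p\beta-\kappa_p+(p+1)\epsilon\}t}.
$$
As $\epsilon\downarrow0$,
$$(\kappa_p-p\beta)\,t/x=p(1-\theta-\beta)\,t/x\to p(1-\theta)=\kappa_p<2 .$$
So, for small $\epsilon$, the term $\mu te^{-2x}$ is negligible. Comparison with (5.5) gives $P^x(B)/P(B)\gtrsim e^{\epsilon t}\to\infty$. Applying (5.4) and then letting $\epsilon\downarrow0$, we obtain $H^2\ge e^{-(\kappa_p+o(1))x}$. $\square$

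## 6. Numerical values

The table gives approximate values of the constants, obtained from the continued fraction for $J_2$ and from (2.5). The load $\frac12$ is the one simulated by Bingham and Pitts (1999).

| Load $\mu$ | Efficiency ceiling $(1-e^{-\mu})/\mu$ | Count exponent $\kappa$ | Indicator exponent $2-r$ |
|---|---|---|---|
| $1/2$ | 0.79 | 1.23 | 1.35 |
| $1$ | 0.63 | 1.41 | 1.55 |
| $2$ | 0.43 | 1.62 | 1.77 |

At unit load, for example, take any $K$ covered by Theorem 4.2 for counts. To see as far into the tail as $n$ tracked cycles, one needs about $n^{1.41}$ counted cycles, or about $n^{1.55}$ pairs of idle and busy periods. By (2.6), both exponents tend to 2 as the load grows.

*Note 1.* Replacing $G_0$ by $G_x$ changes the correlation function of $Q$ by $O(e^{-x})$, uniformly in the lag. For $\frac12<\xi<1/\gamma_{\rm ind}$ this change is $o(n^{-1/2})$, below the usual order of error in a plot of sample correlations. By Theorem 4.1 the departure is nevertheless detected consistently, even from the idle and busy periods alone.

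*Note 2.* Theorems 4.1 and 4.2 also hold for an initially empty queue observed on $[0,T]$, with $n=T/EZ$. The cycle lengths have uniformly bounded variances, and $E^xZ\to EZ$. So under either hypothesis, with probability tending to one, the record contains the first $(1-\epsilon)n$ cycles and is contained in the first $(1+\epsilon)n$.
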